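# Nonparametric recovery of a latent sample of optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a common factor analysis model with two latent variables and at least three manifest variables for each of them. The loadings, the error distributions and the latent density are unknown. We determine how many points can be computed from $n$ observations such that, jointly, they are indistinguishable in total variation from independent observations of the latent variables. Suppose that the latent density is $s$-smooth and bounded away from zero on the unit square, and that the characteristic functions of the errors decay no faster than $|t|^{-\beta}$, where $\beta>1$. Under mild further conditions the critical number is $n^{s/(s+2\beta)}$ for $s\ge 1$ and $(n\log n)^{s/(1+2\beta)}$ for $s<1$. Below this order an explicit procedure makes the distance tend to zero. Above it the worst-case distance tends to one for every procedure, even if loadings and error distributions are known. For $s>1$, independent draws from an estimated distribution cannot attain the critical order.

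*AMS classification:* Primary 62G05, 62B15; secondary 62G08, 62G20.

*Key words and phrases:* Common factor analysis, latent variables, deconvolution, Le Cam deficiency, nonparametric regression.

## 1 Introduction

Relations between latent variables are commonly studied in two stages. Values of the latent variables are computed from the manifest variables, and these values are then analyzed as if they had been observed. Kelava, Kohler and Krzyżak (2014) gave a nonparametric justification of this practice. They constructed values whose empirical distribution converges weakly to the latent distribution, and deduced consistency of least squares estimates over equicontinuous classes of functions.

Weak convergence does not justify rates, tests or confidence bands in the second stage. Even the choice of parameters by splitting the sample is left open in their Remark 5. All of these would be justified at once if the *joint distribution* of the computed values were close in total variation to that of a true latent sample. This leads to the question studied here: **how many observations of the latent variables can be recovered from $n$ observations of the manifest variables?**

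We answer it in the model of Kelava, Kohler and Krzyżak, with a fixed number of manifest variables, unknown loadings and unknown ordinary smooth errors. The answer is

$$
N_n^*=\begin{cases} n^{s/(s+2\beta)} & \text{if } s\ge 1,\\[2pt] (n\log n)^{s/(1+2\beta)} & \text{if } 0<s<1.\end{cases} \tag{1}
$$

Here $s$ is the smoothness of the latent density and $\beta$ is the degree of ill-posedness of the errors. Every sample size of smaller order can be attained, and none of larger order. The logarithm in (1) is exact, and it is a gain.

The obvious method, drawing from an estimate of the latent density, is in general not optimal. Its sample carries the fluctuations of the estimate in addition to its own. We instead make the estimation error *part of* the fluctuation which a true sample must have anyway. We compute nearly unbiased estimates of local coefficients of the density, add noise until their errors are white and Gaussian, and convert these Gaussian variables into Poisson counts. The attainable size is then governed by the largest eigenvalue of the covariance matrix of the estimates, whereas the estimation error is governed by its trace.

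### 1.1 Discussion of related results

Optimal rates for deconvolution and errors-in-variables regression with known errors were obtained by Fan (1991) and Fan and Truong (1993). Methods for unknown errors go back to Kotlarski (1967) and Li and Vuong (1998). Sharper rates or weaker assumptions are given by Comte and Kappus (2015), Kurisu and Otsu (2022), Chen and Zhang (2025) and Capitao-Miniconi, Gassiat and Lehéricy (2025). These papers estimate a function. Our Lemma 1 belongs to this line of work and starts from the form of Kotlarski's identity used by Evdokimov and White (2012).

Substitutes for latent values include plausible values (Mislevy (1991)), matched pseudo-observations (Arellano and Bonhomme (2023)) and factor scores in nonparametric regression (Grønneberg and Irmer (2024)). Liang (2025) constructs maps which correct the marginal distribution of an observation with small noise. None of these results determines the size of a sample that can be reproduced in total variation.

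The quantity we study is a deficiency in the sense of Le Cam (1964). The closest problem is sample amplification, in which $n$ clean observations are turned into more than $n$. It was introduced by Axelrod, Garg, Sharan and Valiant (2020) and developed by Axelrod et al. (2022), who showed that sampling can be easier than learning. We know of no published counterpart of (1), even for known errors.

Several of our tools have precedents. The passage from white noise to Poisson processes is central to asymptotic equivalence, where half the dimension is also the critical smoothness; see Nussbaum (1996) and Ray and Schmidt-Hieber (2018) for the univariate case. The dyadic splitting which we use for $s=1$ follows Brown, Carter, Low and Zhang (2004). Turning an almost positive signed kernel into a reduction between models is an idea of Lou, Bresler and Pananjady (2024). Inequality (15) is a simple instance of Stein's method in the spirit of Chatterjee (2007).

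### 1.2 Notation

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The characteristic function of $U$ is $\varphi_U$, and $\mathcal Fu(t)=\int e^{it\cdot z}u(z)\,dz$. The total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use freely that $\mathrm{TV}\le H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products.

Let $\nu$ be the largest integer strictly less than $s$. The Hölder norm of order $s$ is the maximum of the supremum norms of all derivatives of orders $0,\dots,\nu$ and of the $(s-\nu)$-Hölder constants of those of order $\nu$.

Positive constants $c,C$ may change from line to line. They depend only on the numbers $s,\beta,L,d,l$ introduced below. Throughout, $n$ is sufficiently large, and all limits are uniform over the class of models.

### 1.3 Outline

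Section 2 contains the construction of the sample and the upper bound. Section 3 contains the lower bounds and the application to regression. Section 4 is devoted to the proofs.

## 2 Construction of a sample of the latent variables

Let $d,l\ge3$ be fixed. We observe $n$ independent copies of $(X,Y)$, where

$$
X^{(j)}=a_jZ_1+\epsilon_j\quad(j=1,\dots,d),\qquad Y^{(k)}=b_kZ_2+\delta_k\quad(k=1,\dots,l). \tag{2}
$$

Here $a_1=b_1=1$, the errors have mean zero, and $Z=(Z_1,Z_2),\epsilon_1,\dots,\epsilon_d,\delta_1,\dots,\delta_l$ are independent. For $s>0$, $\beta>1$ and $L\ge2$, let $\mathcal P$ be the class of all models (2) with the following properties.

**(A1)** $Z$ has a density $f$ which vanishes outside $[0,1]^2$. On $[0,1]^2$ we have $f\ge1/L$, and the Hölder norm of order $s$ of $f$ on this square is at most $L$.

**(A2)** $1/L\le|a_j|,|b_j|\le L$ for $j=2,3$.

**(A3)** Each of $\epsilon_j,\delta_j$ $(j\le3)$ has a fourth moment and a density bounded by $L$, and its characteristic function satisfies

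$$
|\varphi(t)|\ge L^{-1}(1+|t|)^{-\beta},\qquad|\varphi'(t)|\le L|\varphi(t)|\qquad(t\in\mathbb R).
$$

The errors may be asymmetric and differently distributed. Centered gamma distributions with shape in $[1,\beta]$ are examples, as are Laplace distributions if $\beta\ge2$.

A *procedure* computes points $\hat z_1,\dots,\hat z_N\in\mathbb R^2$ from the data and from independent random numbers. Its error is

$$
\Delta_n=\sup_{\mathcal P}\ \mathrm{TV}\big(\mathbf P_{(\hat z_1,\dots,\hat z_N)},\ \mathbf P_Z^{\otimes N}\big).
$$

We now define our procedure for a given $N=N_n=o(N_n^*)$. Since points can be discarded, we first increase $N$, if necessary, so that $N\ge N_n^*/\log\log n$. Whenever one of the steps below is not defined, the output is arbitrary.

**Parameters.** Let $K$ be the largest power of $4$ with $K^{2s}\le\sqrt{NN_n^*}$, and set

$$
J=(\nu+1)^2K^2,\qquad \mu=\frac{2N}{J},\qquad V_0=\frac{K^{4\beta+2}}{n},\qquad T=n^{1/(4\beta+7/4)}.
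$$

Define

$$
V=\frac1{400L\mu}\ \ (s>1),\qquad V=1\ \ (s=1),\qquad V=\tau^3\log n\ \ (s<1),
$$

where $\tau=(V_0/\log n)^{1/4}$. By (1), we have $\mu V_0\to0$ if $s>1$, $V_0\to0$ if $s=1$, and $\tau\to0$, $\tau\log n\to\infty$ if $s<1$. In all three cases

$$
NK^{-2s}\to0,\qquad V_0/V\to0,\qquad n^c\le K\le(n\log n)^{1/(4\beta+2)}. \tag{3}
$$

Split the data into four parts of size $n'=\lfloor n/4\rfloor$, and let $\mathbf A_k$ denote the average over the $k$-th part.

**Estimation of the errors.** As in Kelava, Kohler and Krzyżak (2014), we use a ratio of moments for the loading. Estimate $1/a_2$ by $\hat c=\mathbf A_1\{X^{(1)}X^{(3)}\}/\mathbf A_1\{X^{(2)}X^{(3)}\}$. With $U=X^{(1)}-\hat cX^{(2)}$, put

$$
\hat\varphi_{\epsilon_1}(t)=\exp\left(\int_0^t\frac{\mathbf A_2\{iX^{(1)}e^{iuU}\}}{\mathbf A_2\{e^{iuU}\}}\,du-it\,\mathbf A_1\{X^{(1)}\}\right)\qquad(|t|\le T).
$$

Define $\hat\varphi_{\delta_1}$ in the same way from $Y$. Then $\hat\Phi(t)=\hat\varphi_{\epsilon_1}(t_1)\hat\varphi_{\delta_1}(t_2)$ estimates $\Phi(t)=\varphi_{\epsilon_1}(t_1)\varphi_{\delta_1}(t_2)$.

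**Local coefficients.** Let $B^{(r)}$, $r\in\{0,\dots,\nu\}^2$, be the tensor product Bernstein polynomials of degree $\nu$ on the unit square, extended by zero. They are nonnegative, sum to one on the square, and have integral $(\nu+1)^{-2}$.

Fix real functions $\psi^{(r)}\in C_c^\infty((0,1)^2)$ with $\int\psi^{(r)}B^{(r')}=1_{\{r=r'\}}$. They are obtained by multiplying the $B^{(r)}$ by a nonnegative bump function and inverting the resulting Gram matrix.

Divide the unit square into $K^2$ cells of side $1/K$. For the $J$ indices $j=(m,r)$ with $m\in\{0,\dots,K-1\}^2$, set

$$
B_j(z)=B^{(r)}(Kz-m),\qquad\psi_j(z)=K^2\psi^{(r)}(Kz-m),\qquad\theta_j=\int\psi_jf .
$$

Let $\Psi:\mathbb R^2\to\mathbb R^J$ have the components

$$
\Psi_j(x)=\frac1{4\pi^2}\int_{[-T,T]^2}e^{it\cdot x}\,\frac{\overline{\mathcal F\psi_j(t)}}{\hat\Phi(t)}\,dt .
$$

They are real because $\hat\Phi(-t)=\overline{\hat\Phi(t)}$. With $W=(X^{(1)},Y^{(1)})$, put $\hat\theta=\mathbf A_3\{\Psi(W)\}$. Let $\hat\Sigma$ be $1/n'$ times the sample covariance matrix of $\Psi(W)$ in the fourth part. If $\|\hat\Sigma\|\le V/2$, draw $G\sim\mathcal N(0,VI-\hat\Sigma)$ and set

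$$
w=\hat\theta+G .
$$

**Counts.** We shall see that $w$ behaves essentially like an $\mathcal N(\theta,VI)$ vector. We convert it into counts $M_j$ which imitate independent Poisson variables with means $\mu\theta_j$.

For $y\in\mathbb R$ and $v>0$, define numbers $q_k(y,v)$ by

$$
\exp\Big(y(z-1)-\frac v2(z-1)^2\Big)=\sum_{k\ge0}q_k(y,v)z^k. \tag{4}
$$

Let $R(y,v)$ be the distribution on $\{0,1,\dots\}$ with probabilities proportional to the positive parts of the $q_k(y,v)$.

*Case $s>1$.* Draw $M_j$ from $R(\mu w_j,\mu^2V)$, independently for all $j$.

If $s\le1$, then $\nu=0$ and the indices $j$ are just the cells. Here we need a pilot estimate. Draw $G'\sim\mathcal N(0,VI)$ and put $w'=w+G'$ and $w''=w-G'$. Group the cells into squares of $\sqrt K\times\sqrt K$ cells. Let $\vartheta_j$ be the mean of $w''$ over the square containing $j$, truncated to $[1/(2L),2L]$.

*Case $s<1$.* Let $p_k(x)=e^{-\mu x}(\mu x)^k/k!$, $\kappa_{jk}=k/\vartheta_j-\mu$ and $k_0=\lceil2/(1-s)\rceil$. Independently for all $j$, set $M_j=k\in\{1,\dots,k_0\}$ with probability

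$$
p_k(\vartheta_j)\exp\big(\kappa_{jk}(w_j'-\vartheta_j)-\kappa_{jk}^2V\big)\,1_{\{w_j'-\vartheta_j\le\tau\log n\}}, \tag{5}
$$

and $M_j=0$ otherwise. Here $\mu\le K^{2s-2}\le n^{-c}$. Hence the numbers (5) sum to at most $C\mu n^{C\tau}\le\sqrt\mu$, and the rule is well defined.

*Case $s=1$.* Halve the unit square repeatedly, in alternating directions, down to the cells. For a rectangle $Q$ of this tree, let $|Q|$ be its number of cells, and write $x(Q)=\sum_{j\in Q}x_j$ for a vector $x$.

Start at the level where $L\log n\le\mu|Q|<2L\log n$, and draw each count $M(Q)$ from $R(\mu w'(Q),2\mu^2|Q|)$. Since $|Q|\le C\log^2n$, the pilot has a constant value $\vartheta_Q$ on $Q$.

Then pass the counts down the tree. If $Q$ has halves $Q_1,Q_2$, put

$$
\xi_Q=\sqrt{\frac\pi2}\ \frac{w'(Q_1)-w'(Q_2)}{|Q|\vartheta_Q},\qquad v_Q=\frac{\pi}{|Q|\vartheta_Q^2}.
$$

If $M(Q)\le1/v_Q$, draw a vector in $\mathbb R^{M(Q)}$ from $\mathcal N(\xi_Q\mathbf 1,\,I-v_Q\mathbf 1\mathbf 1^T)$, where $\mathbf 1=(1,\dots,1)^T$, and let $M(Q_1)$ be its number of positive coordinates. Otherwise draw $M(Q_1)$ from the binomial distribution with parameters $M(Q)$ and $1/2$. In both cases $M(Q_2)=M(Q)-M(Q_1)$.

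**The sample.** For each $j$ draw $M_j$ independent points from the density $JB_j$. Arrange all points in random order, and let $\hat z_1,\dots,\hat z_N$ be the first $N$ of them.

**Theorem 1.** *Let $s>0$ and $\beta>1$. If $N/N_n^*\to0$, then the procedure above satisfies $\Delta_n\to0$.*

**Remark 1.** The procedure uses $s$, $\beta$ and $L$, but nothing else about the loadings or the distributions. Its output is a sample from the latent population. The points are not predictions for particular individuals.

## 3 Optimality of the sample size and estimation of the regression function

The order in Theorem 1 cannot be improved.

**Theorem 2.** *Let $s>0$ and $\beta>1$, and let $L$ be sufficiently large, depending on $\beta$. If $N/N_n^*\to\infty$, then $\Delta_n\to1$ for every sequence of procedures. This remains true on the subclass where all loadings equal one and all errors have the known characteristic function $(1+t^2)^{-\beta/2}$.*

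Thus not knowing the measurement model does not change the critical order. Neither does any fixed number of additional manifest variables. Since $N_n^*=o(n)$, no method can produce $n$ factor scores which behave in every respect like a latent sample.

The next result shows that drawing from a fitted distribution loses a power of $n$, however the fit is obtained.

**Theorem 3.** *Let $s>1$, and let $\beta$ and $L$ be as in Theorem 2. Suppose that $\hat z_1,\dots,\hat z_N$ are drawn independently from a distribution $\hat P_n$ computed from the data. If $N/n^{s/(s+2\beta+1/2)}\to\infty$, then $\Delta_n$ does not tend to zero.*

We return to the regression function $m(x)=\mathbf E\{Z_2\mid Z_1=x\}$.

**Corollary 1.** *Let $N=o(N_n^*)$, and consider any measurable regression estimate, including any data-dependent choice of its parameters. Let $\hat m_N$ be this estimate computed from the sample of Section 2, and let $m_N$ be the same estimate computed from $N$ independent copies of $Z$. Then, uniformly over $\mathcal P$ and over all such estimates,*

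$$
\sup_{x\ge0}\left|\mathbf P\Big\{\int|\hat m_N-m|^2d\mathbf P_{Z_1}\le x\Big\}-\mathbf P\Big\{\int|m_N-m|^2d\mathbf P_{Z_1}\le x\Big\}\right|\to0 .
$$

*Likewise, the coverage probability of every confidence set and the rejection probability of every test change by $o(1)$.*

**Proof.** For a fixed model each of these events is a measurable set of samples, so its two probabilities differ by at most $\Delta_n$. □

**Remark 2.** In particular, splitting of the sample and cross-validation keep all their guarantees in probability. This addresses the question in Remark 5 of Kelava, Kohler and Krzyżak (2014), although for a different first stage and under stronger assumptions. Theorem 2 concerns samples that serve all purposes simultaneously, and a direct estimate of $m$ alone may converge faster than $\hat m_N$. Supersmooth errors, such as normal ones, are not covered by (A3).

## 4 Proofs

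### 4.1 Auxiliary results

**Lemma 1.** *There is an event $\Omega$, determined by the first two parts of the data, such that $\mathbf P(\Omega)\to1$ and, for all $t\in[-T,T]^2$,*

$$
|\hat\Phi(t)|\ge c(1+|t|)^{-2\beta}\ \text{ on }\Omega,\qquad \mathbf E\Big\{\Big|\frac{\Phi(t)}{\hat\Phi(t)}-1\Big|^21_\Omega\Big\}\le C\,\frac{(1+|t|)^{4\beta+1}}n .
$$

**Proof.** We treat the factor belonging to $\epsilon_1$. Put $\gamma=1-\hat ca_2$. The numerator and denominator of $\hat c$ have expectations $a_3\mathbf EZ_1^2$ and $a_2a_3\mathbf EZ_1^2$, which are bounded away from zero, and variances $O(1/n)$.

Let $\Omega_1$ be the event that both have relative error at most $1/2$ and that $|\gamma|T\le1$. Then $\mathbf P(\Omega_1)\to1$, $\mathbf E\{\gamma^21_{\Omega_1}\}\le C/n$, and $c\le|\hat c|\le C$ on $\Omega_1$.

Condition on the first part and assume $\Omega_1$. We have $U=\gamma Z_1+\epsilon_1-\hat c\epsilon_2$, and $|\varphi_{Z_1}|\ge\cos1$ on $[-1,1]$. Hence, for $|u|\le T$, the function $D(u)=\mathbf Ee^{iuU}$ satisfies $|D(u)|\ge c(1+|u|)^{-2\beta}$, and

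$$
\lambda(u):=\frac{\mathbf E\{iX^{(1)}e^{iuU}\}}{D(u)}=\frac{\varphi_{Z_1}'}{\varphi_{Z_1}}(\gamma u)+\frac{\varphi_{\epsilon_1}'}{\varphi_{\epsilon_1}}(u)
$$

is bounded by $C$. Put $\hat D(u)=\mathbf A_2\{e^{iuU}\}$ and $S(u)=\mathbf A_2\{(iX^{(1)}-\lambda(u))e^{iuU}\}$. The variables $S(u)$, $\hat D(u)-D(u)$ and $\hat D'(u)-D'(u)$ are centered averages with $L_4$-norms at most $Cn^{-1/2}$.

Every continuously differentiable function $h$ with $h(0)=0$ satisfies

$$
\sup_{|t|\le T}|h(t)|^2\le2\int_{-T}^T|h||h'| . \tag{6}
$$

Applied to $\hat D-D$, this gives $\mathbf E\sup|\hat D-D|^2\le CT/n$. So the event $\Omega_2$ that $|\hat D-D|\le|D|/2$ on $[-T,T]$ has conditional probability at least $1-CT^{4\beta+1}/n\to1$.

On $\Omega_1\cap\Omega_2$ we have $\hat\varphi_{\epsilon_1}=\varphi_{\epsilon_1}e^\eta$, where

$$
\eta(t)=\int_0^t\frac SD+\int_0^t\frac{S\,(D-\hat D)}{D\hat D}+\int_0^t\Big(\frac{\varphi_{Z_1}'}{\varphi_{Z_1}}(\gamma u)-i\mathbf A_1\{X^{(1)}\}\Big)du .
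$$

We bound the three terms, writing $r_t=(1+|t|)^{4\beta+1}/n\le1$.

The first term is a centered average of copies of

$$
iX^{(1)}\int_0^t\frac{e^{iuU}}{D(u)}\,du-\int_0^t\frac{\lambda(u)e^{iuU}}{D(u)}\,du .
$$

Given $(Z_1,\epsilon_1)$, which determines $X^{(1)}$, the variable $U$ has a density bounded by $L/|\hat c|$. By Plancherel's theorem, the second moment of the first term is therefore at most $Cn^{-1}\int_0^{|t|}|D|^{-2}\le Cr_t$.

By the inequalities of Minkowski and Cauchy–Schwarz, the second term, restricted to $\Omega_2$, has $L_2$-norm at most $Cn^{-1}\int_0^{|t|}|D|^{-2}\le Cr_t\le C\sqrt{r_t}$.

The integrand of the third term is at most $C|\gamma u|+|\mathbf A_1\{X^{(1)}\}-\mathbf EZ_1|$ in modulus. On $\Omega_1$ this term thus has unconditional second moment at most $C(1+|t|)^4/n\le Cr_t$.

Consequently $\mathbf E\{|\eta(t)|^21_{\Omega_1\cap\Omega_2}\}\le Cr_t$. The bounds on the integrands also give $\mathbf E\{|\eta'(t)|^21_{\Omega_1\cap\Omega_2}\}\le C(1+|t|)^{4\beta}/n$. By (6),

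$$
\mathbf E\Big\{\sup_{|t|\le T}|\eta(t)|^21_{\Omega_1\cap\Omega_2}\Big\}\le C\,\frac{T^{4\beta+3/2}}n\to0 .
$$

Let $\Omega$ be the intersection of $\Omega_1\cap\Omega_2\cap\{\sup|\eta|\le1\}$ with the corresponding event for $\delta_1$. Both assertions follow, since $|e^x-1|\le C|x|$ for $|x|\le2$. □

**Lemma 2.** *Let $0<v\le\lambda/200$ and $y\sim\mathcal N(\lambda,v)$, and let $M$ be drawn from $R(y,v)$. Then the distribution of $M$ is within total variation distance $6e^{-3\lambda}$ of the Poisson distribution with mean $\lambda$.*

**Proof.** Write $q_k=q_k(y,v)$. Setting $z=1$ in (4) gives $\sum q_k=1$, and Cauchy's estimate on $|z|=2$ gives

$$
|q_k|\le2^{-k}e^{3|y|+9v/2}. \tag{7}
$$

The left side of (4) has expectation $e^{\lambda(z-1)}$, so the numbers $\mathbf Eq_k$ are exactly the Poisson probabilities. Let $q^-$ be the sum of the negative parts of the $q_k$. The $\ell_1$-distance between $R(y,v)$ and $(q_k)$ equals $2q^-$. It therefore suffices to show $\mathbf Eq^-\le6e^{-3\lambda}$.

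Differentiating (4) yields $(k+1)q_{k+1}=(y+v)q_k-vq_{k-1}$, with $q_{-1}=0$ and $q_0>0$. The ratios $r_k=kq_k/q_{k-1}$ thus satisfy

$$
r_1=y+v,\qquad r_{k+1}=y+v-vk/r_k .
$$

If $y>0$, induction shows that $r_{k+1}\ge y/2$ as long as $k\le y^2/(4v)$. On $\{|y-\lambda|\le\lambda/2\}$ we therefore have $q_k>0$ for all $k\le12\lambda$. On this event (7) gives $q^-\le2\cdot2^{-12\lambda}e^{5\lambda}\le2e^{-3\lambda}$.

By (7) and the Cauchy–Schwarz inequality, the complementary event contributes at most

$$
2e^{9v/2}\big(2e^{6\lambda+18v}\big)^{1/2}\big(2e^{-\lambda^2/(8v)}\big)^{1/2}\le4e^{-9\lambda}. \qquad\square
$$

### 4.2 Proof of Theorem 1

We proceed in six steps.

*In the first step* we reduce the assertion to one about the counts. Let $f_K=\sum_j\theta_jB_j$. On each cell the map $f\mapsto f_K$ reproduces polynomials of degree $\nu$. Moreover $\int\psi_j=1$ and $\int|\psi_j|\le C$. Taylor's formula gives

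$$
|f_K-f|\le CK^{-s}\ \text{ a.e.},\qquad|\theta_j-f(z)|\le CK^{-\min(s,1)}\ \text{ for $z$ in the cell of $j$}. \tag{8}
$$

In particular $1/(2L)\le\theta_j\le2L$.

Suppose that the $M_j$ were independent Poisson variables with means $\mu\theta_j$. Then the points would form a Poisson process with intensity $2Nf_K$. It has at least $N$ points with probability tending to one. Given this, the first $N$ points are independent with density $f_K/\int f_K$. By (8) and (A1), the squared Hellinger distance between their joint distribution and $\mathbf P_Z^{\otimes N}$ is at most $CNK^{-2s}\to0$.

It remains to prove

$$
\mathrm{TV}\Big(\mathbf P_{(M_j)_j},\ \bigotimes_j\mathrm{Poisson}(\mu\theta_j)\Big)\to0 . \tag{9}
$$

*In the second step* we bound the conditional mean $\theta+e$ and the conditional covariance matrix $\Sigma$ of $\hat\theta$, given the first two parts. We claim that

$$
\|\Sigma\|\le CV_0\quad\text{and}\quad\sup_x|\Psi(x)|\le CK^{2\beta+2}\quad\text{on }\Omega,\qquad\mathbf E\{|e|^21_\Omega\}\le CV_0K^{(1-2s)_+}. \tag{10}
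$$

Let $y\in\mathbb R^J$ be a unit vector and put $u=\sum y_j\psi_j$. At most $(\nu+1)^2$ of the $\psi_j$ overlap, so the derivatives of $u$ of order $q$ have $L_2$-norm at most $C_qK^{q+1}$. Hence, for every $q\ge0$,

$$
\int|\mathcal Fu(t)|^2(1+|t|/K)^{2q}\,dt\le C_qK^2. \tag{11}
$$

By Plancherel's theorem, Lemma 1 and (11), we have $\int(y\cdot\Psi)^2\le CK^{4\beta+2}$ on $\Omega$. Since $W$ has a density bounded by $L$, the first claim follows. The second follows from

$$
|y\cdot\Psi(x)|\le C\int|\mathcal Fu(t)|(1+|t|)^{2\beta}dt\le CK^{2\beta+2},
$$

where we used the Cauchy–Schwarz inequality and (11) with $q=2\beta+2$.

For the third claim, note that

$$
y\cdot e=\frac1{4\pi^2}\int\overline{\mathcal Fu}\ \mathcal Ff\ \Big(\frac\Phi{\hat\Phi}1_{[-T,T]^2}-1\Big).
$$

Apply the Cauchy–Schwarz inequality and (11), take the supremum over $y$, and then use Lemma 1. This gives

$$
\mathbf E\{|e|^21_\Omega\}\le\frac{C_qK^2}n\int|\mathcal Ff(t)|^2\frac{(1+|t|)^{4\beta+1}}{(1+|t|/K)^{2q}}\,dt+C_qK^2\Big(\frac KT\Big)^{2q}.
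$$

By (3) we have $K/T\le n^{-c}$, so the last term is at most $1/n$ for large fixed $q$.

Assumption (A1) implies $\int|f(z+h)-f(z)|^2dz\le C|h|^{\min(1,2s)}$, where the exponent $1$ accounts for the boundary of the square. Average this over shifts of length at most $2/r$ along each coordinate axis, and apply Plancherel's theorem. We obtain

$$
\int_{|t|\ge r}|\mathcal Ff|^2\le Cr^{-\min(1,2s)}\qquad(r\ge1).
$$

Summing over dyadic annuli, the weighted integral above is at most $CK^{4\beta+1-\min(1,2s)}$. This proves (10).

By Markov's inequality and (3), with probability tending to one $\Omega$ holds and

$$
|e|^2\le\sqrt{V_0V}\,K^{(1-2s)_+}. \tag{12}
$$

From now on we condition on values of the first two parts with these properties.

*In the third step* we show

$$
\mathrm{TV}\big(\mathbf P_w,\ \mathcal N(\theta+e,VI)\big)\to0 . \tag{13}
$$

By (3) and $\beta>1$ we have $K^6/n\to0$. By (10),

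$$
\mathbf E\|\hat\Sigma-\Sigma\|_F^2\le Cn^{-3}\sup|\Psi|^4\le CV_0^2K^4/n=o(V^2).
$$

So we may also condition on a fourth part for which $\|\hat\Sigma-\Sigma\|_F=o(V)$. Then $\|\hat\Sigma\|\le V/2$.

For a Borel set $A$ put $g(x)=\mathbf P\{x+G\in A\}$. The covariance matrix of $G$ is at least $VI/2$. Differentiating the normal density shows that the third derivative of $g$ in direction $y$ is bounded by $C|y|^3V^{-3/2}$, with an absolute constant $C$.

The vector $\hat\theta-\theta-e$ is a sum of $n'$ independent centered vectors of norm at most $CK^{2\beta+2}/n$. Following Lindeberg, replace them one at a time by normal vectors with the same covariance. The third moments of the norms of these normal vectors are at most $C(K^{2\beta+2}/n)^3$. In each replacement the Taylor terms of order one and two cancel. Hence $\mathbf Eg(\hat\theta)$ changes in total by at most

$$
Cn\Big(\frac{K^{2\beta+2}}n\Big)^3V^{-3/2}=C\Big(\frac{V_0}V\Big)^{3/2}\frac{K^3}{\sqrt n}\to0,
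$$

uniformly in $A$. After the replacements, $w$ has the distribution $\mathcal N(\theta+e,VI+\Sigma-\hat\Sigma)$. Its Kullback–Leibler divergence from $\mathcal N(\theta+e,VI)$ is at most $C\|\Sigma-\hat\Sigma\|_F^2/V^2\to0$. This proves (13).

We may therefore assume that $w\sim\mathcal N(\theta+e,VI)$. If $s\ge1$, then $|e|^2/V\to0$ by (12), so in that case we may also assume $e=0$.

If $s\le1$, the vectors $w'$ and $w''$ are now independent with distribution $\mathcal N(\theta+e,2VI)$. Consider one of the squares used for the pilot. On it $\theta$ varies by at most $CK^{-s/2}$, the mean of $e$ is at most $|e|/\sqrt K$ in modulus, and the mean of the noise has variance $2V/K$. Hence

$$
\mathbf E(\vartheta_j-\theta_j)^4\le C\big(K^{-2s}+V^2K^{2(1-2s)_+-2}\big)\le CK^{-2s}. \tag{14}
$$

*In the fourth step* we prove (9) for $s>1$. The variables $\mu w_j$ are independent and normal, with means $\mu\theta_j$ and variance $\mu/(400L)\le\mu\theta_j/200$. By Lemma 2, the distance in (9) is at most $6Je^{-3\mu/(2L)}$. It tends to zero because $\mu\ge n^c$ in this case.

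*In the fifth step* we prove (9) for $s<1$. Given $w''$, the counts are independent. Fix $j$, and suppose first that $e_j=0$. By exponential tilting of the normal distribution, the expectation of (5) equals

$$
p_k(\vartheta_j)\,e^{\kappa_{jk}(\theta_j-\vartheta_j)}\ \mathbf P\big\{\mathcal N(\theta_j-\vartheta_j+2V\kappa_{jk},\,2V)\le\tau\log n\big\}.
$$

The mean of the normal variable here is at most $\frac12\tau\log n$. Hence the last factor is at least $1-n^{-1/(16\tau)}\ge1-1/n$.

Furthermore, $\kappa_{jk}$ is the derivative of $\log p_k$ at $\vartheta_j$, and the second derivative of $\log p_k$ is bounded on $[1/(2L),2L]$. With $\zeta_j=(\theta_j-\vartheta_j)^2+1/n$ we get

$$
|\mathbf P\{M_j=k\mid w''\}-p_k(\theta_j)|\le C\zeta_j\,p_k(\theta_j)\qquad(1\le k\le k_0).
$$

The Poisson mass above $k_0$ is at most $C\mu^{k_0+1}$. So the discrepancy at $k=0$ is at most $C\mu\zeta_j+C\mu^{k_0+1}$. The $\chi^2$-divergence from $\mathrm{Poisson}(\mu\theta_j)$, and thus also $H^2$, is at most $C\mu\zeta_j^2+C\mu^{k_0}$.

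Now let $e_j$ be arbitrary. Since the numbers (5) sum to at most $\sqrt\mu$, the rule can be realized as follows: with probability $1-\sqrt\mu$ return zero, and otherwise apply some Markov kernel to $w_j'$. By convexity of $H^2$ and the data processing inequality, shifting the mean of $w_j'$ by $e_j$ changes the distribution of $M_j$ by at most $\sqrt\mu\,e_j^2/V$ in $H^2$.

Sum over $j$, average over $w''$, and use (12) and (14). The square of the distance in (9) is at most

$$
C\Big(NK^{-2s}+Nn^{-2}+K^2\mu^{k_0}+\sqrt\mu\,K^{(1-2s)_+}\Big).
$$

All four terms tend to zero, by (3), $\mu\le K^{2s-2}$ and the choice of $k_0$.

*In the sixth step* we prove (9) for $s=1$. Here $\mu\to0$. At the starting level, Lemma 2 applies with $\lambda=\mu\theta(Q)\ge\frac12\log n$ and $v=2\mu^2|Q|$. At a cost of at most $6K^2n^{-3/2}\to0$, we may replace the counts of this level by independent Poisson variables with means $\mu\theta(Q)$.

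By orthogonality of the Haar system, the differences $w'(Q_1)-w'(Q_2)$ are independent of each other and of the sums at the starting level.

Write $\theta(Q_1)/\theta(Q)=\frac12+x_Q$ and $\bar\theta_Q=\theta(Q)/|Q|$. By (8) and (A1) we have $x_Q^2\le C|Q|/K^2$. Hence $\sum_Qx_Q^2\le C$ on every level.

Under the Poisson distribution in (9), the count $M(Q)$ is split binomially with probability $\frac12+x_Q$. Under our procedure, given $w''$, the variable $\xi_Q$ has mean $\sqrt{2\pi}\,x_Q\bar\theta_Q/\vartheta_Q$ and variance $v_Q$. If $M(Q)\le1/v_Q$, the coordinates of the vector drawn at $Q$ are therefore independent normal variables with this mean and variance one. So the split is binomial with probability $\frac12+x_Q'$, where

$$
|x_Q'-x_Q|\le C|x_Q|\big(|\bar\theta_Q-\vartheta_Q|+x_Q^2\big).
$$

Otherwise $M(Q)>c|Q|$, and the probability is $\frac12$.

Apply the chain rule to the Kullback–Leibler divergence of the Poisson counts with respect to ours, given $w''$, and then average over $w''$. One level contributes at most

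$$
C\sum_Qx_Q^2\Big(\mu|Q|\;\mathbf E\big\{(\bar\theta_Q-\vartheta_Q)^2+x_Q^4\big\}+\mathbf E\big\{\Pi_Q1_{\{\Pi_Q>c|Q|\}}\big\}\Big),
$$

where $\Pi_Q$ is Poisson with mean $\mu\theta(Q)\le2L\mu|Q|$.

By (14), the first term in parentheses is at most $C(\log n)/K$. Since $\mu\to0$, the second is at most

$$
e^{-c|Q|}\,\mathbf E\{\Pi_Qe^{\Pi_Q}\}\le C\mu|Q|e^{-c|Q|/2}.
$$

The sum over all levels is thus at most $C(\log^2n)/K+C\mu\to0$. Pinsker's inequality yields (9). □

### 4.3 Proof of Theorem 2

Let all loadings be one. Let every error be the difference of two independent gamma variables with shape $\beta/2$ and scale one. Its characteristic function is $(1+t^2)^{-\beta/2}$, and its density is

$$
f_\epsilon(x)=\Gamma(\beta/2)^{-2}e^{-|x|}\int_0^\infty\big(y(|x|+y)\big)^{\beta/2-1}e^{-2y}dy .
$$

Since $\beta>1$, this density lies between two positive multiples of $(1+|x|)^{\beta/2-1}e^{-|x|}$. Condition (A3) holds for large $L$.

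Fix an integer $r>\beta$. Let $g$ be the $r$-th derivative of a nonzero function in $C_c^\infty(0,1)$, scaled so that $|g|\le1$. For an integer $K$ to be chosen later and $m\in\{0,\dots,K-1\}^2$, put $g_m(z)=g(Kz_1-m_1)g(Kz_2-m_2)$. For signs $\sigma_m\in\{-1,1\}$ define, on the unit square,

$$
f_\sigma=1+\alpha\sum_m\sigma_mg_m,\qquad\alpha=c_0K^{-s}.
$$

For a small constant $c_0\le1/2$ these are densities satisfying (A1).

We choose the signs independently and uniformly at random. As before, $V_0=K^{4\beta+2}/n$. Let $\rho_m$ be the conditional expectation of $\sigma_m$ given the data and all other signs.

*In the first step* we show that every bounded vector $h=(h_m)$ computed from the data and from independent random numbers satisfies, for all $t>0$,

$$
\mathbf P\{\sigma\cdot h\ge t\}\le\frac{\mathbf E|h|^2}{t^2}+\frac1t\,\mathbf E\sum_m|h_m\rho_m| . \tag{15}
$$

Let $S=\sigma\cdot h$ and $S_m=S-\sigma_mh_m$, and let $F(x)$ be $x/t$ truncated to $[-1,1]$. Then $t1_{\{S\ge t\}}\le SF(S)$. Conditioning on the data, the random numbers and the other signs gives

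$$
\mathbf E\{SF(S)\}=\sum_m\mathbf E\{\sigma_mh_m(F(S)-F(S_m))\}+\sum_m\mathbf E\{\rho_mh_mF(S_m)\}.
$$

Since $|F|\le1$ and $F$ has Lipschitz constant $1/t$, this implies (15).

*In the second step* we bound the information in one observation. Let $p_0$ and $p_\sigma$ be the densities of $(X,Y)$ when $Z$ is uniform and when $Z$ has density $f_\sigma$, respectively. Then

$$
p_\sigma=p_0\Big(1+\alpha\sum_m\sigma_m\pi_m\Big),
$$

where $\pi_m$ is the conditional expectation of $g_m(Z)$ given $(X,Y)$ for uniform $Z$. In particular $1/2\le p_\sigma/p_0\le3/2$. We claim that

$$
|\pi_m|\le CK^{-2},\qquad\int\pi_m^2\,p_0\le CK^{-4\beta-2}. \tag{16}
$$

For uniform $Z$, both $p_0$ and $\pi_m$ are products of a function of $X$ and a function of $Y$. The factors belonging to $X$ are $p$ and $q/p$, where

$$
p(x)=\int_0^1\prod_{j=1}^df_\epsilon(x_j-z)\,dz,\qquad q(x)=\int g(Kz-m_1)\prod_{j=1}^df_\epsilon(x_j-z)\,dz .
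$$

The product of the error densities changes by at most a constant factor as $z$ ranges over $[0,1]$. Hence $|q|/p\le C/K$, which proves the first claim.

The lower bound on $f_\epsilon$ gives

$$
\frac1{p(x)}\le C\sum_{\kappa\in\{-3/4,\,3/4\}^d}e^{2\kappa\cdot x}.
$$

For each such $\kappa$, the Fourier transform of $e^{\kappa\cdot x}q(x)$ is

$$
A\Big(\sum_jt_j\Big)\prod_j\big(1-(\kappa_j+it_j)^2\big)^{-\beta/2},\qquad A(u)=\int e^{(iu+\sum_j\kappa_j)z}g(Kz-m_1)\,dz .
$$

The $j$-th factor of the product is at most $C(1+|t_j|)^{-\beta}$ in modulus. The trivial bound and $r$ integrations by parts give

$$
|A(u)|\le CK^{-1}\min\{1,((1+|u|)/K)^r\}.
$$

Since $2\beta>1$, the $d$-fold convolution of $(1+|t|)^{-2\beta}$ is at most $C(1+|t|)^{-2\beta}$. Plancherel's theorem now yields

$$
\int\frac{q^2}p\le C\max_\kappa\int|A(u)|^2(1+|u|)^{-2\beta}du\le CK^{-2\beta-1}.
$$

The same bound holds for $Y$, and (16) follows.

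*In the third step* we bound $\rho_m$. Let $\Lambda_m$ be the log-likelihood ratio of the data between $\sigma$ and the sign vector with $\sigma_m$ reversed. Then

$$
|\rho_m|=|\tanh(\Lambda_m/2)|\le\min(1,|\Lambda_m|).
$$

Given $\sigma$, the variable $\Lambda_m$ is a sum of $n$ independent terms, each bounded by $C\alpha|\pi_m|$. The mean of a term is a Kullback–Leibler divergence, so it lies between zero and the corresponding $\chi^2$-divergence. By (16), the mean and the variance of $\Lambda_m$ are both at most $C\alpha^2/V_0$. Hence

$$
\mathbf E\sum_m\rho_m^2\le CK^2\alpha^2/V_0=Cn\alpha^2K^{-4\beta}. \tag{17}
$$

By Bernstein's inequality, with probability at least $1-n^{-3}$,

$$
|\Lambda_m|\le C\alpha\Big(\frac\alpha{V_0}+\sqrt{\frac{\log n}{V_0}}+\frac{\log n}{K^2}\Big).
$$

A union bound shows that

$$
\mathbf E\max_m|\rho_m|=o(\alpha)\qquad\text{if } s<1,\ K\le n\ \text{ and }\ V_0/\log n\to\infty. \tag{18}
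$$

*In the last step* we construct a test. Discarding points does not increase $\Delta_n$, so we may assume $N\le N_n^*\log n$. Take $K=\lceil(NN_n^*)^{1/(4s)}\rceil$. Then

$$
N\alpha^2\to\infty,\qquad N\alpha^2\le\log n,\qquad K^{2s}/N_n^*\to\infty .
$$

For points $z_1,\dots,z_N\in\mathbb R^2$ let $h_m=\sum_ig_m(z_i)$, so that $\sum_m|h_m|\le N$. Put $t=\frac12N\alpha(\int g^2)^2$, and note that $\sqrt N/t\to0$.

For a true sample from $f_\sigma$, the variable $\sigma\cdot h$ has mean $2t$ and variance at most $N$, and

$$
\mathbf E|h|^2\le\tfrac32N+N^2\alpha^2K^{-2}\le2N .
$$

So the event

$$
E_\sigma=\{\sigma\cdot h\ge t,\ \ |h|^2\le t\sqrt N\}
$$

has probability tending to one for a true sample, uniformly in $\sigma$.

Now compute $h$ from the output of any procedure, and apply (15) to $h1_{\{|h|^2\le t\sqrt N\}}$. The first term on the right is at most $\sqrt N/t\to0$. For the second term we distinguish two cases.

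If $s\ge1$, then $n\alpha^2K^{-4\beta}\le1$ by (1). By (17) and the Cauchy–Schwarz inequality, the second term is at most $C(\sqrt N/t)^{1/2}\to0$.

If $s<1$, then $V_0/\log n=(K^{2s}/N_n^*)^{(2\beta+1)/s}\to\infty$. By (18), the second term is at most $N\cdot o(\alpha)/t\to0$.

Thus the probability that the output lies in $E_\sigma$, averaged over $\sigma$, tends to zero. Hence $\Delta_n\to1$. □

### 4.4 Proof of Theorem 3

Put $N^\circ=n^{2s/(2s+4\beta+1)}$. We may assume that $N$ is even and $N\le N^\circ\log n$. We use the models and the notation of Section 4.3 with $K=\lceil(NN^\circ)^{1/(4s)}\rceil$, and set $\omega=\sqrt{N/N^\circ}\to\infty$. Again $\sqrt N/t\to0$ and $N\alpha^2\le\log n$. Since $s>1$, we also have $N/K^2\ge n^c$.

Suppose that $\Delta_n\to0$. Then every event whose probability tends to one for a true sample has the same property for the output. We apply this three times.

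First, with probability tending to one a true sample has at most $2N/K^2$ points in every cell. A cell of $\hat P_n$-mass greater than $4K^{-2}$ would receive more points than this with conditional probability tending to one. So, with probability tending to one, all cells have $\hat P_n$-mass at most $4K^{-2}$.

Second, consider any distribution $P$ with cell masses at most $4K^{-2}$, and put $u(P)=N(\int g_m\,dP)_m$. Let $h'$ and $h''$ be the vectors $h$ computed from the two halves of a sample from $P$. They are independent, with mean $u/2$ and covariance matrix at most $2NK^{-2}I$. Therefore

$$
\mathbf E\{h'\cdot h''\}=|u|^2/4,\qquad\mathrm{Var}(h'\cdot h'')\le CK^{-2}(N^2+N|u|^2).
$$

For a true sample, $|u|^2\le N^2\alpha^2K^{-2}\le N/K$. By Chebyshev's inequality, $h'\cdot h''\le\omega N/(8K)$ then holds with probability tending to one. If instead $|u|^2>\omega N/K$, it fails with probability tending to one. Hence $\hat u=u(\hat P_n)$ satisfies $|\hat u|^2\le\omega N/K$ with probability tending to one.

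Third, the output satisfies $\sigma\cdot h\ge t$ with probability tending to one. Given $\sigma$ and $\hat P_n$, the variable $\sigma\cdot h$ has mean $\sigma\cdot\hat u$ and variance at most $N=o(t^2)$. It follows that

$$
\mathbf P\{\sigma\cdot\hat u\ge t/2,\ |\hat u|^2\le\omega N/K\}\to1 .
$$

On the other hand, apply (15) and (17) to $\hat u1_{\{|\hat u|^2\le\omega N/K\}}$. They bound the same probability by

$$
\frac{4\omega N}{Kt^2}+\frac Ct\Big(\frac{\omega N}K\,n\alpha^2K^{-4\beta}\Big)^{1/2}\le o(1)+C\Big(\frac{\omega n}{NK^{4\beta+1}}\Big)^{1/2}.
$$

Since $N^\circ K^{4\beta+1}\ge n$, the last term is at most $C\omega^{-1/2}\to0$. This is a contradiction. □
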